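# Direct Weight Optimization Under Feedback: Why the Upper Bound Is Safer Than the Exact Min-Max Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct weight optimization (DWO) estimates a predictor function at a point by a weighted sum of outputs. Ideally the weights minimize the worst-case mean square error over functions with a Lipschitz gradient. In practice an upper bound is minimized instead. Both criteria treat the regressors as fixed, although in system identification they depend on past outputs. We ask whether the exact criterion is still the one to prefer for such data, and find that it is not.

With finite bounds on value and gradient included in the criterion, the relaxed estimate converges almost surely at every recurrent point of the regressors, under arbitrary feedback. Its squared error is at most of order $\bar W\log(2/\bar W)$, where $\bar W$ is the computed criterion value, simultaneously for all sample sizes. The logarithm cannot be removed by any estimator. The exact min-max estimate can diverge while its criterion value $W$ tends to zero. In dimension six and higher this happens even when the data are independent, identically distributed pairs of samples. Finally, the relaxation increases $W$ to at most order $\sqrt W$, and under feedback no estimator can guarantee a smaller order.

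## 1 Introduction

Weighted sums of outputs are among the most common estimators of non-linear systems. In the DWO approach of Roll et al. (2005), the weights are found by convex optimization of a min-max criterion. Two compromises are made there. The worst-case mean square error (MSE) is replaced by an upper bound (their Section 5), and the dependence of the weights on the outputs is disregarded (their Remark 1).

The first compromise is usually seen as a computational concession. For fixed regressors and Gaussian noise, the exact min-max weights are within a factor 1.25 of the best of all estimators (Donoho, 1994). They have been studied and computed by, e.g., Leonov (1999), Imbens and Wager (2019) and Armstrong and Kolesár (2020).

It is natural to ask what happens if the first compromise is removed and the second is kept. It turns out that the first is what makes the second safe:

- The relaxed weights obey an error bound in which the sample size does not appear. They are therefore consistent under arbitrary feedback (Theorem 1 and Corollary 1).
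- The exact weights can diverge, in every dimension (Theorem 2).
- The relaxation costs at most a square root (Theorem 3). Under feedback, every estimator must pay this price in the worst case (Theorem 4).

Local linear estimates of non-linear ARX systems are usually analyzed under stationarity and mixing, see e.g. Cai and Masry (2000). Without such assumptions, Delattre and Gaïffas (2011) treat local averages, which exploit at most one derivative. For least squares, the bounds of Lai and Wei (1982) and Abbasi-Yadkori et al. (2011) contain the logarithm of the size of the Gram matrix, and consistency can fail when information accumulates slowly. Theorem 1 has no such term.

Our negative results build on two known mechanisms. One is the bias of slope estimates in stochastic approximation (Lai and Robbins, 1981). The other is the bias caused by eliminating many nuisance parameters (Nickell, 1981; Mikusheva and Sølvsten, 2023). Lower bounds for adaptive linear and kernel regression are given by Khamaru et al. (2021) and Lattimore (2023). What is shown here is that exact optimization over one fixed smoothness class forces these biases on the estimator, whereas the DWO bound keeps them under control.

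Sections 2 and 3 give the setting and two lemmas. The relaxed and exact weights are studied in Sections 4 and 5, and the cost of the relaxation in Section 6. Section 7 contains an open-loop example.

## 2 Predictor Models with Feedback

The data satisfy

$$y(t)=f_0(\varphi(t))+e(t),\qquad \varphi(t)\in\mathbb R^n,\quad t=1,2,\dots \tag{1}$$

For some filtration $(\mathcal G_t)$, the regressor $\varphi(t)$ is $\mathcal G_{t-1}$-measurable, $e(t)$ is $\mathcal G_t$-measurable, and

$$E[\exp(\lambda e(t))\mid\mathcal G_{t-1}]\le \exp(\lambda^2/2),\qquad\lambda\in\mathbb R. \tag{2}$$

This covers NLARX systems, stable or not, in open or closed loop.

In the negative results, $e(t)$ is i.i.d. $N(0,1)$. An *experiment* is then a rule that chooses $\varphi(t)$ from past data and an independent reference signal. One may think of $\varphi(t)=u(t-1)$ for a system with $n$ inputs.

For a function $g$ we write $\|g\|_p^p=\sum_{t\le N}|g(\varphi(t))|^p$ and $\langle g,e\rangle=\sum_{t\le N}g(\varphi(t))e(t)$. The letters $C,c$ denote positive absolute constants.

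## 3 The Problem Formulation

### 3.1 Two criteria

Let $\varphi^*$ be the target and $x_t=\varphi(t)-\varphi^*$. Except in Sections 4 and 7, we take $\varphi^*=0$. Let $\mathcal F_2$ be the functions with 1-Lipschitz gradient, and let

$$\mathcal F=\{f\in\mathcal F_2:\ |f(\varphi^*)|\le1,\ \|\nabla f(\varphi^*)\|\le1\}.$$

This is the class of Roll et al. (2005, Section 5.2), centered and with unit constants. The worst-case bias and its upper bound are

$$B(w)=\sup_{f\in\mathcal F}\Big|\sum_{t\le N} w_tf(\varphi(t))-f(\varphi^*)\Big|,$$

$$\bar B(w)=\frac12\sum_{t\le N}|w_t|\,\|x_t\|^2+\Big|\sum_{t\le N} w_t-1\Big|+\Big\|\sum_{t\le N} w_tx_t\Big\|.$$

The two criteria, computed from the observed regressors, are

$$W_N=\min_w\big(B(w)^2+\|w\|^2\big),\qquad \bar W_N=\min_w\big(\bar B(w)^2+\|w\|^2\big). \tag{3}$$

The minimizers are the *exact weights* $\hat w$ and the *relaxed weights* $\bar w$. They give the estimates $\hat f_N(\varphi^*)=\sum\hat w_ty(t)$ and $\bar f_N(\varphi^*)=\sum\bar w_ty(t)$. The second is the cone program version of DWO.

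Both minimizers are unique by strict convexity, so equal regressors receive equal weights. Also $W_N\le\bar W_N\le1$.

### 3.2 What do the relaxed weights look like?

Let $\operatorname{soft}(v,\eta)=\operatorname{sgn}(v)\max\{|v|-\eta,0\}$. The shape in the next lemma goes back to Sacks and Ylvisaker (1978); see also Roll et al. (2005, Theorem 1). The key to Section 4 is the last inequality.

**Lemma 1.** *Let $\beta=\bar B(\bar w)$. There are $a\in(0,1]$ and $b$ with $\|b\|\le1$ such that $\bar w_t=\beta s(x_t)$, where*

$$s(x)=\operatorname{soft}\big(a+b^Tx,\ \|x\|^2/2\big). \tag{4}$$

*Moreover,*

$$\bar W_N=\beta^2(1+\|s\|_2^2)=\frac{a^2}{1+\|s\|_2^2},\qquad \|s\|_1\le\frac6{\bar W_N}. \tag{5}$$

*Proof.* Optimality gives $-\bar w\in\beta\,\partial\bar B(\bar w)$. Here $\beta>0$, since otherwise $\bar w=0$, while $\bar B(0)=1$. Writing out the subdifferential gives (4), with $|a|\le1$, $\|b\|\le1$ and

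$$a\Big(1-\sum\bar w_t\Big)=\Big|1-\sum\bar w_t\Big|,\qquad -b^T\sum\bar w_tx_t=\Big\|\sum\bar w_tx_t\Big\|.$$

Consequently $\beta=a-\sum\bar w_ts(x_t)=a-\beta\|s\|_2^2$. This gives $0<\beta\le a$, the identities in (5), and $\bar W_N=a\beta$.

A weight can be negative only if $\|x_t\|>a$. By the first term of $\bar B$, the negative weights therefore have total size at most $2\beta/a^2\le2/a$. By the second term, $\sum\bar w_t\le2$. Hence $\sum|\bar w_t|\le6/a$, and $\|s\|_1\le6/(a\beta)$. □

### 3.3 How can the exact criterion be bounded?

Fix a unit vector $\nu$, and let $P$ be the orthogonal projection onto $\nu^\perp$. Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to 1 for $\|x\|\le1/4$ and to 0 for $\|x\|\ge1/2$. Part (a) below is the usual one-dimensional subproblem bound (Donoho, 1994).

**Lemma 2.** *There is an absolute constant $c_0\in(0,1/2]$ such that the following hold.*

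*(a) If $g\in\mathcal F$, then $W_N\ge g(0)^2/(1+\|g\|_2^2)$.*

*(b) If $0<\rho\le1$, $h\in\mathcal F$ and $|h(0)|\le\rho$, then $c_0\rho\,\chi(\cdot/\rho)h\in\mathcal F$.*

*(c) Let $\xi_0=0,\xi_1,\dots,\xi_L\in\nu^\perp$ be $\eta$-separated. The function*

$$q(x)=\sum_k\alpha_k\,\chi\big((Px-\xi_k)/\eta\big)$$

*satisfies $q(\xi_k+z\nu)=\alpha_k$ and $\nabla q(0)=0$. It lies in $\mathcal F_2$ if all $|\alpha_k|\le c_0\eta^2$.*

*(d) Suppose that $k_0$ regressors equal $r\nu$. Suppose also that there are disjoint groups of samples with $x_t=\xi+(r+z_t)\nu$, where $\xi\in\nu^\perp$ is constant in each group, $\|\xi\|\le r$ and $|z_t|\le r$. Let $v_t$ be $z_t$ minus its group mean, with $v_t=0$ outside the groups, and assume $S=\sum v_t^2>0$. Then*

$$W_N\le9r^4+2/k_0+2r^2/S. \tag{6}$$

*Proof.* (a) Apply the Cauchy–Schwarz inequality to $|g(0)|\le B(w)+\|w\|\|g\|_2$.

(b) On the ball of radius $\rho$ we have $|h|\le3\rho$ and $\|\nabla h\|\le2$. By the product rule, the weak Hessian of $\rho\chi(\cdot/\rho)h$ is bounded by an absolute constant.

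(c) The supports of the terms have disjoint interiors, and each term has Hessian of norm at most $C|\alpha_k|/\eta^2$.

(d) Give weight $1/k_0$ to each of the $k_0$ samples, and add the weights $-rv_t/S$. For a group $I$,

$$\sum_{t\in I}v_tf(x_t)=\frac1{2|I|}\sum_{t,t'\in I}(z_t-z_{t'})\big(f(x_t)-f(x_{t'})\big).$$

By the mean value theorem, $\sum v_tf(x_t)/S$ is thus a convex combination of derivatives $\partial_\nu f$ at points within $2r$ of $r\nu$. Since $|f(r\nu)-r\partial_\nu f(r\nu)-f(0)|\le r^2/2$, the bias is at most $3r^2$ for all $f\in\mathcal F_2$. The squared norm of the weights is at most $2/k_0+2r^2/S$. □

For $n\ge2$, a grid provides points as in (c) inside the ball of radius $r$, with

$$\eta=\kappa_n\,r\,L^{-1/(n-1)}, \tag{7}$$

where $\kappa_n>0$ depends only on $n$. We call these points *sites*.

## 4 Properties of the Relaxed Weights

### 4.1 An error bound free of the sample size

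**Theorem 1.** *Assume (1) and (2), and let $D$ be a subset of a ball of radius one. Suppose that $|f_0|$ and $\|\nabla f_0\|$ are at most $\Lambda$ on $D$, and that $\nabla f_0$ is $\Lambda$-Lipschitz within distance 3 of $D$. Then, with probability at least $1-\epsilon$, for all $N$ and all $\varphi^*\in D$,*

$$\big|\bar f_N(\varphi^*)-f_0(\varphi^*)\big|^2\le C\,\bar W_N(\varphi^*)\Big(\Lambda^2+n\log\frac2{\bar W_N(\varphi^*)}+\log\frac1\epsilon\Big). \tag{8}$$

*Remark 1.* The target and the sample size may both depend on the data. The bounds assumed in $\mathcal F$ need not be correct, since an error in them affects only $\Lambda$.

A direct covering argument would put $\log N$ in (8). That gives no consistency at targets which are visited rarely. The next lemma replaces $N$ by an $\ell_1$ norm. It uses martingale chaining (cf. van de Geer, 1995), with approximations that are shrunk towards zero.

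**Lemma 3.** *Let $\mathcal S$ be a family of continuous functions bounded by 2. Suppose that for each $k\ge1$ it has a $2^{-k}$-net in the supremum norm with at most $\exp(dk)$ elements, where $d\ge1$. With probability at least $1-\epsilon$, for all $N$ and all $s\in\mathcal S$,*

$$\langle s,e\rangle^2\le C(1+\|s\|_2^2)\big(d\log(2+\|s\|_1)+\log(1/\epsilon)\big).$$

*Proof.* Fix a function $p$ and $u,\mu>0$. By (2), $\exp(\lambda\langle p,e\rangle-\lambda^2\|p\|_2^2/2)$ is a supermartingale in $N$. The maximal inequality with $\lambda=\pm\sqrt u/\mu$ shows that, with probability at least $1-2\exp(-u)$,

$$|\langle p,e\rangle|\le\sqrt u\Big(\frac{\|p\|_2^2}{2\mu}+\mu\Big)\quad\text{for all }N. \tag{9}$$

Let $\mathcal P_k$ consist of the functions $\operatorname{soft}(p,2^{-k})$ with $p$ in the $k$th net. Put $u_k=5dk+\log(1/\epsilon)$. We use (9) with $u=u_k$ in two ways:

- for $p\in\mathcal P_k$ and $\mu=1,2,4,\dots,2^k$;
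- for $p\in\mathcal P_{k+1}-\mathcal P_k$ and $\mu=2^{-k/2}$.

There are at most $2\exp(3dk)$ cases for each $k$, so all of them hold with probability at least $1-\epsilon$.

Now fix $s$ and $N$. For each $k$ there is $s_k\in\mathcal P_k$ that lies pointwise between 0 and $s$, with $|s_k-s|\le2^{1-k}$. Hence $|s_{k+1}-s_k|\le\min\{|s|,2^{1-k}\}$, and

$$\|s_{k+1}-s_k\|_2^2\le2^{1-k}\|s\|_1.$$

Let $l$ be the least integer with $2^{l/2}\ge2+2\|s\|_1$. Then

$$|\langle s-s_l,e\rangle|\le\sum_{k\ge l}\sqrt{u_k}\,2^{-k/2}(1+\|s\|_1)\le C\sqrt{u_l}.$$

Put $V^2=1+\|s\|_2^2\le2^{l/2}$. Choosing a power of two $\mu\in[V,2V)$ gives $|\langle s_l,e\rangle|\le3V\sqrt{u_l}$. Since $l\le C\log(2+\|s\|_1)$, the lemma follows. □

*Proof of Theorem 1.* The functions (4) are bounded by $3/2$ and vanish for $\|x\|\ge3$. The functions $\varphi\mapsto s(\varphi-\varphi^*)$ are therefore Lipschitz in $(a,b,\varphi^*)$ in the supremum norm, with an absolute constant. So Lemma 3 applies with $d=Cn$.

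By Lemma 1 and Taylor's formula, the error is at most $\Lambda\beta+\beta|\langle s,e\rangle|$. Lemma 3 and (5) now give (8). □

### 4.2 Asymptotic behavior

Call a point *recurrent* if each of its neighborhoods contains $\varphi(t)$ for infinitely many $t$. Let $\Omega$ be the random closed set of recurrent points.

**Corollary 1.** *Assume (1) and (2), and let $\nabla f_0$ be locally Lipschitz. Almost surely, $\bar f_N\to f_0$ uniformly on bounded subsets of $\Omega$. On the event that the regressors are bounded, also*

$$\bar f_N(\varphi(N+1))-f_0(\varphi(N+1))\to0\quad\text{almost surely.}$$

*Proof.* Cover $\mathbb R^n$ by countably many open unit balls. Almost surely, (8) holds on each ball for some $\epsilon>0$.

If $k$ regressors lie within distance $r$ of the target, averaging them shows that $\bar W_N\le(r+r^2/2)^2+1/k$. Thus $\bar W_{N_i}(\varphi_i^*)\to0$ whenever $N_i\to\infty$ and $\varphi_i^*$ converges to a point of $\Omega$. By (8), the error tends to zero along every such sequence. Both claims follow by extracting convergent subsequences. □

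## 5 Properties of the Exact Weights

For fixed regressors, the exact estimate has MSE at most $W_N$. Under feedback there is no comparable guarantee.

**Theorem 2.** *Let $n\ge1$ and $f_0=0$. There are an experiment with regressors in the unit ball and deterministic times $N_j\to\infty$ such that, almost surely, the target 0 is recurrent and*

$$W_N\to0,\qquad \bar f_N(0)\to0,\qquad \hat f_{N_j}(0)\to+\infty.$$

*If $n\ge6$, the experiment can be chosen so that the blocks*

$$\big(\varphi(2i-1),\,y(2i-1),\,\varphi(2i),\,y(2i)\big),\qquad i=1,2,\dots,$$

*are independent and identically distributed.*

*Remark 2.* The proof also applies to the exact weights for the larger class $\mathcal F_2$, because (6) holds for that class. Truncating the estimate to $[-1,1]$ does not restore consistency.

*Proof.* Put $r_j=(c_0/6)^j$. The experiment consists of *levels* $j=1,2,\dots$, each with a large integer parameter $K_j$. Fix $j$, and write $r=r_j$ and $K=K_j$.

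A *probe* of duration $T$ based at $p$ takes $T$ samples at $p$ and records the sign $\varsigma$ of the sum of these outputs. It then takes $T$ samples at

$$p+\frac{\varsigma}{r\sqrt{KT}}\,\nu.$$

Set $\zeta_t=\varsigma/\sqrt T$ on the first half of each level $j$ probe, and $\zeta_t=0$ at all other times.

We arrange the following properties at time $N_j$. They are to hold with probability tending to one as $K\to\infty$, with $K_1,\dots,K_{j-1}$ fixed.

(P1) Level $j$ contains at least $K/2$ probes and at least $K/2$ samples at $r\nu$.

(P2) Some $h\in\mathcal F$, depending on the regressors, satisfies

$$h(0)=-r+o(1),\qquad \sum_{t\text{ in level }j}\big(rh(x_t)+\zeta_t/\sqrt K\big)^2=o(1).$$

In both constructions below, once $K$ is large, every level $j$ regressor has the form $\xi+(r+z)\nu$ with $\xi\in\nu^\perp$, $\|\xi\|\le r$ and $|z|\le r/2$. Its norm thus lies in $[r/2,3r]$.

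*Step 1: a construction for every $n$.* Run the levels in order, and let $N_j$ be the end of level $j$. The level consists of $K$ probes with durations $T_k=K^{2k}$. The first is based at $p_1=r\nu$, and $p_{k+1}$ is the point where probe $k$ ends. Then (P1) holds.

Take $h(x)=\nu^T(x-p_{K+1})$. Successive steps shrink by a factor $K$, so on probe $k$,

$$\big|rh(x_t)+\zeta_t/\sqrt K\big|\le\frac2{K\sqrt{KT_k}}.$$

The sum in (P2) is at most $8/K^2$, and $h(0)=-r+o(1)$.

*Step 2: independent pairs for $n\ge6$.* Give level $j$ the sites (7) with $L=\lceil K^{9/8}\rceil$. Put $\pi_1=1/4$ and $\pi_{j+1}=4^{-j-1}\pi_j/K_j$. For each pair of samples, an i.i.d. reference signal selects one of the following:

- with probability $\pi_j$, a level $j$ probe of duration one based at $\xi+r_j\nu$, with $\xi$ uniform on $\xi_1,\dots,\xi_L$;
- with probability $\pi_j$, two level $j$ samples at $r_j\nu$;
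- with the probability remaining after summing over $j$, two samples at $\nu$, which we count as level 0.

Let $N_j=2\lceil K/\pi_j\rceil$. The probability that a level later than $j$ occurs by this time is at most $2\cdot4^{-j}$. Chebyshev's inequality gives (P1). The expected number of level $j$ probes that share their site with another is at most $(K+1)^2/L=o(K)$.

In Lemma 2(c), set $\alpha_k=\varsigma/(r\sqrt K)$ at each site used by exactly one probe, where $\varsigma$ is that probe's sign. Set $\alpha_k=0$ at the other sites, including $\xi_0$. Since $\frac98\cdot\frac2{n-1}<\frac12$, we have $q\in\mathcal F_2$ for large $K$.

Take $h(x)=\nu^Tx-r-q(x)$. A probe at a shared site contributes $2/K$ to the sum in (P2), and all other terms vanish. So (P2) holds by Markov's inequality.

*Step 3: the exact weights align with $\zeta$.* In either construction, suppose that (P1) and (P2) hold and that no later level has occurred. Use the probes as groups in Lemma 2(d). Each contributes $1/(2Kr^2)$ to $S$, so for large $K$,

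$$W_{N_j}\le17r^4+4/K\le25r^4.$$

Thus $B(\hat w)\le5r^2$ and $\|\hat w\|\le1$.

By Lemma 2(b) with $\rho=r_{j-1}=6r/c_0$, the function $g=6r\chi(\cdot/\rho)h$ lies in $\mathcal F$. It equals $6rh$ on level $j$ and vanishes on all earlier levels. Therefore

$$5r^2\ge\sum_t\hat w_tg(x_t)-g(0)=6r^2-\frac6{\sqrt K}\sum_t\hat w_t\zeta_t+o(1),$$

which gives

$$\sum_t\hat w_t\zeta_t\ge\big(r^2/6-o(1)\big)\sqrt K. \tag{10}$$

*Step 4: the estimate.* Condition on the reference signal and on all probe signs. This fixes the regressors and $\hat w$. The noise sums over half-probes remain independent. A first half has sum distributed as $\varsigma\sqrt T|Z|$ with $Z\sim N(0,1)$, and the remaining noise is unaffected.

The weights are constant on half-probes. Hence the level $j$ part of $\sum\hat w_te(t)$ has conditional mean $\sqrt{2/\pi}\sum\hat w_t\zeta_t$ and conditional variance at most one. By (10), it tends to $+\infty$ in probability.

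The contribution of the earlier levels is bounded in probability. In Step 1, it is at most the norm of a fixed finite noise vector. In Step 2, the earlier levels occupy a fixed finite set of points. If a point $p$ has been visited $n_p>0$ times, with noise sum $Y_p$, the contribution is at most

$$\Big(\sum_pY_p^2/n_p\Big)^{1/2}.$$

The visits to $p$ are either determined by the reference signal, or occur at even times and are determined by the reference signal and the odd-time noise. Hence $Y_p\sim N(0,n_p)$ given $n_p$, and the sum has bounded expectation.

None of these bounds depends on the parameters of later levels. We can therefore choose $K_1,K_2,\dots$ successively so that

$$P\big(\hat f_{N_j}(0)<j\big)\le2^{-j}+2\cdot4^{-j}.$$

The Borel–Cantelli lemma gives the divergence. Every level occurs almost surely, so 0 is recurrent. The other two limits follow from Corollary 1 and its proof. □

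## 6 How Much Does the Relaxation Cost?

### 6.1 Fixed regressors

**Theorem 3.** *For any regressors in any dimension,*

$$W_N\le\bar W_N\le C\min\big\{\sqrt{W_N},\ N^{1/3}W_N\big\}. \tag{11}$$

*Neither exponent can be improved, even if $\bar W_N$ is replaced by the true worst-case MSE of the relaxed weights for fixed regressors.*

*Proof.* Take $a,b,s$ from Lemma 1, and let $h(x)=a+b^Tx$. For $a\le\rho\le1$, Lemma 2(a) and (b) give

$$W_N\ge\frac{c_0^2\rho^2a^2}{1+\rho^2\sum_{\|x_t\|\le\rho/2}h(x_t)^2}. \tag{12}$$

For $\|x\|\le a/2$ we have $h(x)\ge a/2$, and hence $s(x)\ge3h(x)/4$. Taking $\rho=a$ and using (5) gives

$$W_N\ge\tfrac12c_0^2a^2\bar W_N\ge\tfrac12c_0^2\bar W_N^2.$$

This proves the first bound, and also the second if $a\ge N^{-1/6}$. Otherwise take $\rho=N^{-1/6}$. Since $|h|\le|s|+\rho^2/8$ for $\|x\|\le\rho/2$, the denominator in (12) is at most $2+2\|s\|_2^2$. Thus $W_N\ge\frac12c_0^2N^{-1/3}\bar W_N$.

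For sharpness, let $N$ be even and $r=N^{-1/6}$. Place $N/2$ regressors at each of $r\nu$ and $(r+r^2/100)\nu$. By (6), $W_N\le Cr^4$. Equal weights show that $\bar W_N\le9r^2$, so $\sum|\bar w_t|\le6/r$. For $f(x)=\nu^Tx-r$, the relaxed estimate then has bias at least $0.94r$. □

### 6.2 Feedback

Theorems 1 and 3 bound the squared error of the relaxed estimate by a multiple of $\sqrt{W_N}\log(2/W_N)$. We now show that no estimator can avoid the square root, or the logarithm in (8).

**Theorem 4.** *Fix $n\ge1$ and let $W>0$ be sufficiently small. For each of the two events below there is an experiment of finite length $N$ with the following property. For every estimator $\tilde f$, which may know the experiment, the event has probability at least $1/3$ under some $f_0\in\mathcal F$.*

*(i) $W_N\le W$ and $|\tilde f-f_0(0)|^2\ge c\sqrt W$.*

*(ii) $\bar W_N\le W$ and $|\tilde f-f_0(0)|^2\ge cW\log(1/W)$.*

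*For $n\ge2$, the experiment in (i) has length $O\big(W^{-3/2-2/(n-1)}\log^2(1/W)\big)$.*

*Proof.* We use a Robbins–Monro regulator at a site $\xi$. It starts from $z_{t_0}=0$. For $i=t_0,t_0+1,\dots$ it applies the regressor $\xi+(r+z_i)\nu$, observes $y_i$, and sets

$$z_{i+1}=z_i-y_i/(i+1).$$

There are two layouts, each giving $K$ groups of the form $T\le i<2T$.

- In the *serial* layout, the regulator runs at $\xi=0$ for $t_0\le i<2^Kt_0$. Put $J=1$.
- In the *parallel* layout, it runs for $t_0\le i<2t_0$ at each of the sites $\xi_1,\dots,\xi_K$ of (7). Put $J=K$.

Both end with $k_0$ samples at $r\nu$. As $W\to0$, the parameters will satisfy

$$r\to0,\qquad K\to\infty,\qquad J/(t_0r^2)\to0,\qquad k_0/t_0\to0. \tag{13}$$

Let $P_0$ be the law of the data when $f_0=0$. Let $P_1$ be the law when $f_0(x)=\nu^Tx-r+q(x)$ with $q$ random. In the serial layout, $q$ is a constant with law $N(0,1/t_0)$. In the parallel layout, $q$ is as in Lemma 2(c), with $\alpha_0=0$ and the other $\alpha_k$ independent $N(0,1/t_0)$.

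Under $P_1$, induction shows that before step $i$ the posterior law of $q(\xi)$ is $N(-z_i,1/i)$. The regulator outputs are therefore independent $N(0,1+1/i)$, whereas under $P_0$ they are independent $N(0,1)$. Step $i$ contributes at most $1/(4i^2)$ to the Kullback–Leibler divergence. By convexity, the last $k_0$ samples contribute at most $k_0E\,q(0)^2/2$. Hence

$$\mathrm{KL}(P_1\|P_0)\le J/t_0+k_0/(2t_0)\to0,$$

and the total variation distance tends to zero.

Under $P_0$, Kolmogorov's inequality and (13) give $\max|z_i|\le r$ with probability tending to one. A group contributes

$$\frac1{2T}\sum_{T\le i,l<2T}(z_i-z_l)^2$$

to $S$. These contributions are independent, nonnegative Gaussian quadratic forms. Since $E(z_i-z_l)^2$ lies between $|i-l|/(4T^2)$ and $|i-l|/T^2$, each has mean in $[1/32,1/6]$. Each has variance at most twice its squared mean. Thus $S\ge K/64$ with probability tending to one.

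By (6), with probability tending to one under both laws,

$$W_N\le9r^4+2/k_0+128r^2/K. \tag{14}$$

Under $P_1$ we have $f_0(0)\le-r/2$ with probability tending to one. Furthermore,

$$P_0(|\tilde f|\ge r/4)+P_1(|\tilde f|<r/4)\ge1-o(1).$$

So under one of the two laws, the squared error is at least $r^2/16$ with probability at least $1/2-o(1)$. If the random $f_0$ lies in $\mathcal F$ with probability tending to one, averaging yields a fixed $f_0\in\mathcal F$ for which this error and the above bounds on the regressors hold together with probability at least $1/3$. In the serial layout, membership in $\mathcal F$ is immediate. It remains to choose the parameters.

For (i), take $K=\lceil\sqrt{139/W}\rceil$, $r=K^{-1/2}$ and $k_0=K^2$. Then (14) gives $W_N\le W$, and $r^2\ge c\sqrt W$. For $n=1$, use the serial layout with $t_0=K^3$. For $n\ge2$, use the parallel layout with

$$t_0=\lceil K^{2+4/(n-1)}\log^2K\rceil.$$

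By (7), $\eta^2\sqrt{t_0}\ge\kappa_n^2\log K$. A Gaussian union bound and Lemma 2(c) give $f_0\in\mathcal F$ with probability tending to one. The length is $Kt_0+K^2$, as claimed.

For (ii), use the serial layout with $r^2=c'W\log(1/W)$ and

$$K=\lfloor\tfrac12\log_2(1/r)\rfloor,\qquad t_0=\lceil r^{-3}\rceil,\qquad k_0=\lceil K/r^2\rceil.$$

Here $N=O(r^{-7/2})$. The weights in the proof of Lemma 2(d) satisfy $\sum w_t=1$, $\sum w_tx_t=0$ and

$$\sum|w_t|\le1+r\sqrt{N/S}=O(r^{-3/4}).$$

Hence $\bar B(w)=O(r^{5/4})$ and $\bar W_N\le Cr^2/K$. This is at most $W$ if $c'$ is small enough. □

## 7 An Example with an NLARX System

Lagged outputs alone can mislead the exact weights, without any controller. In this example the noise variance depends on $N$, and the exact criterion is $B(w)^2+\sigma^2\|w\|^2$. Asymptotic statements hold in probability.

**Example 1.** Let $\varphi(t)=(u(t-1),y(t-1))$ and $f_0=0$, so that $y(t)=e(t)\sim N(0,\sigma^2)$ for $t\ge0$. Take $N=2K$, $\sigma=N^{-7}$ and the staircase input

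$$u(2k-2)=u(2k-1)=kN^{-3}.$$

The target is $(0,d)$ with $d=1/N$. Put $v_{2k}=-v_{2k-1}=(e(2k-1)-e(2k-2))/2$. The law of large numbers gives

$$S=\sum v_t^2\sim K\sigma^2,\qquad \sum v_te(t)\sim-K\sigma^2/2.$$

All regressors lie within $N^{-2}$ of the origin. As in Lemma 2(d), the weights $w_t=1/N+dv_t/S$ have bias $O(N^{-2})$, so their criterion value is $(1+o(1))d^2/K$.

By Lemma 2(c) with $\eta=N^{-3}$, there is $q\in\mathcal F_2$ that interpolates the pair means of $y(t-1)$ and vanishes near the target. Then $g(\varphi)=\varphi_2-q(\varphi)$ lies in $\mathcal F$, with $g(\varphi(t))=v_t$ and $g(\varphi^*)=d$. The argument of Lemma 2(a) gives

$$W_N\ge\frac{\sigma^2d^2}{\sigma^2+S}\sim\frac{d^2}K.$$

Strong convexity now yields $\sigma^2\|\hat w-w\|^2=o(d^2/K)$, so $\sum(\hat w_t-w_t)e(t)=o(d)$. Hence $\hat f_N(\varphi^*)\sim-d/2$, which is the bias of Nickell (1981), and

$$\big|\hat f_N(\varphi^*)-f_0(\varphi^*)\big|^2\sim\frac N8\,W_N.$$

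This is the largest possible order. By the Cauchy–Schwarz inequality, the ratio of the squared error to $W_N$ never exceeds $1+\sum e(t)^2/\sigma^2$.

## 8 Conclusions

Two things follow from these results.

- The upper bound in DWO has a statistical role. Its absolute values control the $\ell_1$ norm of the weights, and this makes the estimate consistent under any feedback. The exact min-max weights lack this control and can diverge.
- For fixed regressors, exact optimization can improve the MSE from order $\sqrt W$ to $W$. Under feedback, no method can guarantee this improvement.

Theorem 1 relies on finite value and gradient bounds in the criterion, although they need not be correct. We make no such claim for the equality-constrained version of DWO. We also do not know whether divergence with independent pairs can occur for $n\le5$.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems 24*, 2011.

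T. B. Armstrong and M. Kolesár. Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics*, 11:1–39, 2020.

Z. Cai and E. Masry. Nonparametric estimation of additive nonlinear ARX time series: Local linear fitting and projections. *Econometric Theory*, 16:465–501, 2000.

S. Delattre and S. Gaïffas. Nonparametric regression with martingale increment errors. *Stochastic Processes and their Applications*, 121:2899–2924, 2011.

D. L. Donoho. Statistical estimation and optimal recovery. *The Annals of Statistics*, 22:238–270, 1994.

G. Imbens and S. Wager. Optimized regression discontinuity designs. *Review of Economics and Statistics*, 101:264–278, 2019.

K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

T. L. Lai and H. Robbins. Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 56:329–360, 1981.

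T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10:154–166, 1982.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In *Conference on Learning Theory*, PMLR 195:2095–2113, 2023.

S. L. Leonov. Remarks on extremal problems in nonparametric curve estimation. *Statistics & Probability Letters*, 43(2), 1999.

A. Mikusheva and M. Sølvsten. Linear regression with weak exogeneity. arXiv:2308.08958, 2023.

S. Nickell. Biases in dynamic models with fixed effects. *Econometrica*, 49:1417–1426, 1981.

J. Roll, A. Nazin, and L. Ljung. Nonlinear system identification via direct weight optimization. *Automatica*, 41:475–490, 2005. Numbering refers to the manuscript of January 27, 2004.

J. Sacks and D. Ylvisaker. Linear estimation for approximately linear models. *The Annals of Statistics*, 6:1122–1137, 1978.

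S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *The Annals of Statistics*, 23:1779–1801, 1995.
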